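\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Rcal}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Mis}{Mis}
\DeclareMathOperator{\Coh}{Coh}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MI}{MI}
\newcommand{\op}{\mathrm{op}}
\newcommand{\MP}{\mathrm{MP}}

\title{Overcomplete Simplicial Embeddings\\ and the Threshold for Semantic Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Simplicial Embedding (SEM) describes an example by a list of points in $V$-vertex simplices. Its features have been observed to align with semantic categories, even when they outnumber the training examples. We ask when pairwise similarities force this alignment. In our model, $N$ objects have $L$ random $V$-valued factors. The learner may use any SEM, of any width and temperature, that approximately reproduces their similarities. Let $\gamma=L(V-1)/N$, so that the factors are overcomplete when $\gamma>1$. For $\gamma<1$, we prove that every such SEM recovers the factors. For $V=2$ and $V=3$ this threshold is sharp: at every $\gamma>1$, the similarities can be reproduced by simplices unrelated to all the factors. For every $V\ge4$, coherence persists into the overcomplete regime. As $V$ grows, it falls from perfect to chance level at $L\sim N/(4\ln V)$, where the factors are overcomplete by the unbounded ratio $V/(4\ln V)$.
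\end{abstract}

\section{Introduction}

Many self-supervised learning (SSL) objectives see a representation only through the inner products between examples \citep{haochen,johnson}. Rotating a dense embedding does not change such an objective, so there is no reason for an individual coordinate to mean anything.

\citet{lavoie} replace the dense output of an encoder by a Simplicial Embedding (SEM), a concatenation of softmax vectors. They find that individual SEM features line up with semantic categories. Their representations are overcomplete in a strong sense: on CIFAR-100 they use $5000$ simplices with $13$ vertices each, which gives $65{,}000$ features for $50{,}000$ training images. Their theorem concerns the downstream generalization gap, and semantic coherence remains an experimental finding.

The simplex constraint rules out most rotations, but this alone does not explain coherence. The learner may use more simplices than the data has factors, and it has exponentially many partitions of the data to combine. Moreover, once the features of the factors span the space of all functions on the data, every partition is a linear combination of them. Linear algebra then excludes nothing.

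In this work, we study when similarities force coherence in a model with independent categorical factors. We place no restriction on the learner's encoder, width or temperature. The answer depends on the size $V$ of the simplex. With two or three vertices, coherence is forced up to the point of completeness and is lost entirely just after it. With four or more vertices it survives. For large $V$ we find the threshold, including its constant.

The change at $V=4$ comes from comparing two exponents. There are $e^{N\ln V}$ ways to assign $N$ objects to the vertices. At completeness, an unrelated assignment is compatible with the similarity matrix with probability about $e^{-N(V-1)/2}$. For integers $V\ge2$, we have $\ln V>(V-1)/2$ exactly when $V\le3$. Turning this count into a theorem requires two further steps. We must control simplices that partly mix the true factors. We must also show that unrelated simplices, when they exist, can reproduce the whole similarity matrix.

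\section{Related work}

For $V=2$, our question concerns decompositions of a correlation matrix into a convex combination of rank-one sign matrices. \citet{kueng} prove uniqueness and give an efficient algorithm under Schur independence, which allows about $\sqrt{2N}$ components. They leave robustness to noise open. \citet{luh} shows that random sign vectors attain this dimension bound. Noiseless uniqueness extends to almost $N$ random components, because their span contains no further sign vector \citep{odlyzko,kks}. \citet{slawski} use this fact for binary matrix factorization. These uniqueness arguments need exact similarities and linearly independent factors. To our knowledge, no earlier result determines where uniqueness ends for a learner of unrestricted width, or guarantees recovery for such a learner beyond completeness.

\citet{barbier} study factorization at rank proportional to $N$ by simulation and mean-field theory, with the width and the prior known to the learner. \citet{gutheil} prove that winner-take-all bottlenecks recover categorical factors when trained on sufficiently many supervised tasks. Our learner has only similarities, and it chooses its own width.

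Several ideas in the proofs have precedents. Balancing the entropy of spins against a log-determinant is familiar from orthogonally invariant spin glasses \citep{marinari}. Our argument for large $V$ bounds the energy of a Potts--Hopfield network \citep{kanter}, in the spirit of \citet{newman}. We construct unrelated simplices by projection pursuit \citep{bickel}, for which \citet{montanari} developed a second-moment method. Here we need, in addition, a mixture of projections with a prescribed $N\times N$ covariance. We use row-wise bounds on overlap matrices as in \citet{achlioptas}, and a truncation like that of \citet{perry}.

\section{Simplicial Embeddings and their similarities}

\subsection{Pre-training as similarity matching}

Each object $x\in[N]$ has factors $s_{x1},\dots,s_{xL}\in[V]$. An SEM of width $L'$ assigns it probability vectors $z_{x1},\dots,z_{xL'}$ on $[V]$. This covers every encoder and every softmax temperature, including one-hot codes. The true and learned similarities are
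\[
K_{xy}=\frac1L\sum_{j=1}^L\one[s_{xj}=s_{yj}],\qquad
K^z_{xy}=\frac1{L'}\sum_{i=1}^{L'}\langle z_{xi},z_{yi}\rangle .
\]
We define the mismatch and the coherence of $z$ by
\[
\Mis(z)=\frac1N\sum_{x\ne y}(K^z_{xy}-K_{xy})^2,\qquad
\Coh(z)=\frac1{L'}\sum_{i=1}^{L'}\max_{j,\sigma}\frac1N\sum_{x=1}^N z_{xi}\big(\sigma(s_{xj})\big),
\]
where $j\in[L]$ and $\sigma$ is a permutation of $[V]$. Coherence is $1$ when every simplex is a relabeled factor. Its smallest possible value is the chance level $1/V$.

The mismatch is an SSL objective. Draw positive pairs $x\ne y$ with probability proportional to $K_{xy}$, and draw negative pairs $x\ne y$ uniformly. Score a pair by $K^z_{xy}/\bar K$, where $\bar K$ is the mean off-diagonal entry of $K$. The spectral contrastive loss of \citet{haochen} is then $\Mis(z)/((N-1)\bar K^2)$ plus a term independent of $z$.

\subsection{Coherence forced by the similarities}

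\textbf{Assumptions.} The factors $s_{xj}$ are independent and uniform. We fix $V\ge2$ and $\gamma>0$, take $L=\lfloor\gamma N/(V-1)\rfloor$, and let $N\to\infty$. The uninformative embedding $z_{xi}\equiv1/V$ then has mismatch tending to the positive constant $(1-1/V)^2/\gamma$. Thus $\Mis(z)\le\varepsilon$ only asks for a small constant relative error.

\textbf{Notation.} An event holds with high probability (w.h.p.) if its probability tends to one. The \emph{forced coherence} is
\[
\Ccal_V(\gamma)=\sup\big\{\theta:\text{ for some }\varepsilon>0,\text{ w.h.p. every }z\text{ with }\Mis(z)\le\varepsilon\text{ has }\Coh(z)\ge\theta\big\}.
\]
Here $z$ ranges over SEMs of all widths. For a distribution $p$ on $[V]$, write $\KL(p)$ and $\chi^2(p)$ for its divergences from the uniform distribution. Define
\[
d(\gamma)=\frac12\Big(1-(\gamma-1)\ln\frac{\gamma}{\gamma-1}\Big)\quad(\gamma>1),\qquad
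\kappa_V=\inf_{p\text{ not uniform}}\KL(p)\,\frac{V-1+\chi^2(p)}{2\chi^2(p)} .
\]
The function $d$ decreases from $d(1):=1/2$, and $d(\gamma)\sim1/(4\gamma)$ as $\gamma\to\infty$. We will show that $\kappa_V>0$ and $\kappa_V\sim\ln V$.

The following theorem is proved in Appendix~\ref{app}.

\begin{theorem}\label{thm}
Let $V\ge2$.
\begin{enumerate}
\item[(a)] If $\gamma<1$, then $\Ccal_V(\gamma)=1$.
\item[(b)] If $V\in\{2,3\}$ and $\gamma>1$, then $\Ccal_V(\gamma)=1/V$.
\item[(c)] If $V\ge4$ and $\gamma\ge1$, then $\Ccal_V(\gamma)\ge1-C_V\sqrt{1-2d(\gamma)}$ for a constant $C_V$. In particular, $\Ccal_V(\gamma)\to1$ as $\gamma\downarrow1$. Moreover,
\[
\Ccal_V(\gamma)>\frac1V\ \text{ if }\ (V-1)d(\gamma)>\ln V,\qquad
\Ccal_V(\gamma)=\frac1V\ \text{ if }\ (V-1)d(\gamma)<\kappa_V .
\]
\item[(d)] Fix $\alpha>0$ and take $\gamma=\alpha(V-1)/\ln V$, so that $L\sim\alpha N/\ln V$. If $\alpha<1/4$, then $\Ccal_V(\gamma)\to1$ as $V\to\infty$. If $\alpha>1/4$, then $\Ccal_V(\gamma)=1/V$ for all large $V$.
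\end{enumerate}
In each case above where $\Ccal_V(\gamma)=1/V$ is asserted, the following holds for every $\varepsilon>0$. W.h.p., some one-hot SEM of width $\lceil N/\varepsilon\rceil$ has mismatch at most $\varepsilon$, and each of its simplices has coherence $1/V+o(1)$.
\end{theorem}

The positive statements apply to every embedding with small loss, however it was obtained. The tolerance $\varepsilon$ depends on neither $N$ nor the learner's width. The negative statements need only a constant factor more simplices than there are true factors. They produce an embedding that fits the similarities arbitrarily well, although none of its simplices predicts any factor better than chance.

\section{Analyzing the parameters of SEM}

\textbf{Overcomplete coherence needs four vertices.} By parts (a) and (b), forced coherence jumps from $1$ to $1/V$ at $\gamma=1$ when $V\le3$. By part (c), it is continuous at that point when $V\ge4$. Binary codes and codes with larger alphabets therefore behave differently at the same overcompleteness.

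\textbf{The admissible overcompleteness grows with $V$.} The solution of $(V-1)d(\gamma)=\ln V$ is about $1.02$ for $V=4$, $1.56$ for $V=13$, $2.01$ for $V=21$ and $37$ for $V=1024$. Below this value, coherence stays above chance. For scale, $L=5000$, $V=13$ and $N=50{,}000$ give $\gamma=1.2$. This comparison is only illustrative, since image factors are not independent and uniform.

\textbf{Large simplices do not allow more factors.} The threshold $N/(4\ln V)$ decreases slowly with $V$. Equivalently, about $4L\ln V$ objects are necessary and sufficient for nearly perfect coherence. Linear independence of the features would require $L(V-1)$ objects.

\textbf{For large $V$, aligning positive pairs is enough.} The proof of the positive half of (d) uses only two properties of the learner. Its simplices use their vertices evenly, and its mean similarity on positive pairs nearly reaches that of the true factors.

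\section{Conclusion}

Similarities can determine the individual simplices of an SEM even when the factors are overcomplete and the learner's width is unrestricted. In the random factor model, this happens exactly when $V\ge4$. For fixed $V\ge4$, our bounds do not give the exact point at which coherence reaches chance level. Nor do we prove that it equals $1$ at some $\gamma>1$. The model applies the loss directly to the SEM, with the correct $V$ and a fixed similarity scale. Projection heads, dependent factors and the dynamics of training are not covered.

\appendix
\section{Proof of Theorem \ref{thm}}\label{app}

We begin with the notation for the proofs. Put $r=V-1$ and $m=Lr$. Choose $v_1,\dots,v_V\in\RR^r$ with $\langle v_a,v_b\rangle=V\one[a=b]-1$. For uniform $a$, the vector $v_a$ has mean zero and covariance $I$. For a distribution $p$, we have $\|\EE_{a\sim p}v_a\|^2=\chi^2(p)$.

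A labeling $h\in[V]^N$ is a one-hot SEM of width one. We write $H\in\RR^{N\times r}$ for the matrix with rows $v_{h_x}$. Let $S_j$ be this matrix for factor $j$, and let $S_J$ concatenate the $S_j$ with $j\in J$. Put $S=S_{[L]}$, with rows $\bs_x$, and
\[
\Sigma=SS^\top/m,\qquad\text{so that}\qquad \Sigma_{xy}=(VK_{xy}-1)/r .
\]
Unmarked norms are Euclidean or Frobenius. A scalar used as a matrix means a multiple of $I$. The centered Gaussian density with covariance $B$ is $\varphi_B$. The symbol $o(1)$ refers to $N\to\infty$ with all else fixed. The symbols $o_\lambda(1)$ and $o_V(1)$ denote bounds that hold for large $N$ and vanish as $\lambda\to0$ and $V\to\infty$, respectively.

For a matrix $A$ with $m$ rows, let $A_j$ be its $j$-th block of $r$ rows. If $f$ has bounded third derivatives, Lindeberg replacement gives
\begin{equation}\label{lind}
\big|\EE f(A^\top\bs_x)-\EE f(Y)\big|\le C_f\sum_j\|A_j\|^3,\qquad Y\sim\mathcal N(0,A^\top A).
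\end{equation}
Let $\MP$ be the Marchenko--Pastur law with mean $1$ and variance $1/\gamma$, and put $D_\lambda=\int\ln(x+\lambda)\,d\MP(x)$. For $\gamma<1$, this law has an atom of mass $1-\gamma$ at zero. For $\gamma\ge1$, its logarithmic moment is $-2d(\gamma)$, so $D_\lambda\downarrow-2d(\gamma)$ as $\lambda\downarrow0$.

Call $J\subset[L]$ \emph{regular} if each value of $(s_{xj})_{j\in J}$ has empirical frequency within $N^{-0.1}$ of $V^{-|J|}$. We will need the following facts for a slightly tilted distribution of the factors as well as for the uniform one.

\begin{lemma}\label{reg}
Fix $\ell$. Suppose the rows are i.i.d.\ from a law, possibly depending on $N$, whose density with respect to the uniform law is $O(1)$. Suppose its marginals on any $\ell$ factors are within $O(N^{-0.4})$ of uniform. Then $\EE\|\Sigma\|_\op^2=O(1)$, and the spectral distribution of $\Sigma$ converges to $\MP$ in probability. W.h.p., $\|\Sigma\|_\op=O(1)$ and every $J$ with $|J|\le\ell$ is regular.
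\end{lemma}
\begin{proof}
Under the uniform law, $\bs_x$ consists of independent, bounded, isotropic blocks. It is therefore sub-Gaussian, and $\EE|\bs_x^\top M\bs_x-\tr M|^2=O(m)$ whenever $\|M\|_\op\le1$. A bounded density preserves both properties. The first gives the norm bounds by the usual net argument. For the spectrum, we use the theorem of \citet{yaskov}: the Marchenko--Pastur law holds for i.i.d.\ rows if $(\bs_x^\top M\bs_x-\tr M)/m\to0$ in probability for every sequence of complex matrices of bounded operator norm. Regularity follows from Hoeffding's inequality and a union bound.
\end{proof}

Call $h$ \emph{balanced} if $\|H^\top\one\|\le N^{0.9}$. The next lemma replaces a soft embedding by a mixture of balanced labelings.

\begin{lemma}\label{round}
W.h.p., for every $z$ with $\Mis(z)\le\varepsilon\le1$ there is a law $\nu$ on balanced labelings with $\EE_\nu\Coh(h)\le\Coh(z)+o(1)$ such that, for all matrices $M$,
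\[
\Big|\frac1{rN}\EE_\nu\tr(H^\top MH)-\frac1N\tr(M\Sigma)\Big|\le\big(2\sqrt\varepsilon+o(1)\big)\|M\|_\op .
\]
\end{lemma}
\begin{proof}
Choose $i\in[L']$ uniformly, and then draw the $h_x\sim z_{xi}$ independently. Hoeffding's inequality, with a union bound over $(j,\sigma)$, gives the coherence claim. The matrix $\Sigma'=\EE HH^\top/r$ has unit diagonal and off-diagonal entries $(VK^z_{xy}-1)/r$. Hence $\|\Sigma'-\Sigma\|\le2\sqrt{\varepsilon N}$, and Cauchy--Schwarz gives the displayed bound. Finally,
\[
\EE\|H^\top\one\|^2\le rN(\|\Sigma\|_\op+\|\Sigma'-\Sigma\|)=O(N^{3/2}).
\]
So $h$ is balanced with probability $1-o(1)$. Conditioning on this event affects only the $o(1)$ terms.
\end{proof}

Suppose $h$ is balanced and $J$ is regular and of bounded size. The empirical law of $(h_x,s_{xJ})$ is then within $o(1)$ of a law under which $h$ and $s_J$ are each exactly uniform. We compute with such a law below. All the functionals involved are continuous, so this costs $o(1)$. We use the same convention for the joint empirical law of two balanced labelings. We write $\Ent(h\mid s_J)$ for the conditional entropy under this law. By the method of types,
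\begin{equation}\label{types}
\sum_{h\text{ balanced}}e^{-N\Ent(h\mid s_J)}\le e^{o(N)} .
\end{equation}

\subsection{An exponential bound for the resolvent}

Both directions of the theorem use the resolvent $Q=(\Sigma+\lambda)^{-1}$, where $\lambda\in(0,1)$. For symmetric $k\times k$ matrices $G,T$, define
\[
\Psi(G,T)=\frac12\inf_{B\succ0}\tr\Big[\gamma(B-1-\ln B)+\ln(B+\lambda)+(G-T)(B+\lambda)^{-1}+T(B+\lambda+\gamma^{-1})^{-1}\Big]-\frac k2D_\lambda .
\]
This function is concave and Lipschitz. Evaluate the trace in an eigenbasis of $B$, and use the concavity of the scalar version of $\Psi$. This gives
\begin{equation}\label{spec}
\Psi(I,T)\ge\sum_i\Psi(1,t_i),\qquad \Psi(G,0)\ge\sum_i\Psi(g_i,0),
\end{equation}
where $t_i$ and $g_i$ are the eigenvalues of $T$ and $G$.

Given $\beta>0$ and $\ell$, let $\Rcal$ be the following event: all $J$ with $|J|\le\ell$ are regular, $\|\Sigma\|_\op$ is at most a large constant, and $|N^{-1}\ln\det(\Sigma+\lambda)-D_\lambda|\le\beta/(4r)$. It holds w.h.p.\ by Lemma~\ref{reg}.

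\begin{lemma}\label{ann}
For all $\lambda,\beta>0$ there is $\ell$ such that the following holds for large $N$. Let $U\in\RR^{N\times k}$ be deterministic, with $k\le2r$ and rows of norm at most $\sqrt{2r}$. There are random variables $X_J\ge0$, indexed by $1\le|J|\le\ell$, such that
\[
e^{-\frac12\tr(U^\top QU)}\le\max_JX_J\quad\text{on }\Rcal,\qquad
\EE[X_J\mid S_J]\le e^{-N\Psi(G,T_J)+\beta N}.
\]
Here $G=U^\top U/N$, $R_J=S_J^\top U/N$ and $T_J=R_J^\top R_J$.
\end{lemma}
\begin{proof}
Let $A\in\RR^{m\times k}$ have independent $\mathcal N(0,1/m)$ entries. Gaussian integration gives
\begin{equation}\label{gauss}
p:=\EE_A\prod_x\varphi_\lambda(U_x-A^\top\bs_x)
=(2\pi)^{-Nk/2}\det(\Sigma+\lambda)^{-k/2}e^{-\frac12\tr(U^\top QU)} .
\end{equation}
When weighted by this integrand, $A$ is Gaussian with mean $\bar A=S^\top QU/m$ and covariance at most $I/m$. Also $\|\bar A\|^2\le2rN/(m\lambda)$.

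Fix a small $\delta>0$. The set consisting of $1$ and all $j$ with $\|\bar A_j\|>\delta/2$ has size at most a constant $\ell$. For this set $J$, the event
\[
\|A\|\le M_0,\qquad \|A_j\|\le\delta\quad\text{for all }j\notin J
\]
has weighted probability at least $1/2$, where $M_0$ does not depend on $\delta$. For each $J$, let $p_J$ be the integral in \eqref{gauss} restricted to this event. Then $p\le2\max_Jp_J$, so the first claim holds with
\[
X_J=2(2\pi)^{Nk/2}e^{NkD_\lambda/2+\beta N/4}\,p_J\,\one[J\text{ regular}].
\]

Now fix a regular $J$, the matrix $S_J$, and an $A$ in the event. Put $B=\sum_{j\notin J}A_j^\top A_j$, and let $y_x$ be the rows of $U-S_JA_J$. Average over the remaining factors. The rows are independent, and by \eqref{lind} row $x$ contributes at most
\[
\varphi_{B+\lambda}(y_x)+C\delta\le\varphi_{B+\lambda}(y_x)\big(1+C'\delta e^{\|y_x\|^2/(2\lambda)}\big).
\]
The constants do not depend on $\delta$. By regularity, the empirical fourth moment of the $y_x$ is also bounded independently of $\delta$, for large $N$. Split the rows according to whether $\|y_x\|$ exceeds a large constant. This shows that the product of the last factors is at most $e^{\beta N/4}$ when $\delta$ is small. Regularity also gives
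\[
\frac1N\sum_xy_xy_x^\top=G-T_J+(A_J-R_J)^\top(A_J-R_J)+o(1).
\]

It remains to integrate over $A$. By Cram\'er's theorem, the finite-dimensional variable $(A_J,B)$ has large deviation rate $\frac\gamma2[\|A_J\|^2+\tr(B-1-\ln B)]$ at speed $N$. Laplace's upper bound applies uniformly in $(G,R_J)$, because the exponents are equicontinuous on a compact set. Finally,
\[
\min_{A_J}\Big\{\gamma\|A_J\|^2+\tr\big[(A_J-R_J)^\top(A_J-R_J)(B+\lambda)^{-1}\big]\Big\}
=\tr\big[T_J(B+\lambda+\gamma^{-1})^{-1}\big].
\]
Substituting this gives the second claim.
\end{proof}

\subsection{Coherence below and near completeness}

For a balanced $h$ and a regular $J$, define
\[
R_j=\EE[v_{s_j}v_h^\top],\qquad T=\sum_{j\in J}R_j^\top R_j,\qquad e=r-\tr T .
\]
Let $t_1,\dots,t_r\in[0,1]$ be the eigenvalues of $T$. The number $e$ is the mean squared error of the best linear prediction of $v_h$ from the factors in $J$. The previous lemma yields the following constraint on any learner.

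\begin{lemma}\label{master}
For all $\lambda,\beta>0$ there are $\ell$ and $\varepsilon>0$ with the following property. W.h.p., each balanced $h$ can be assigned a set $J$ with $1\le|J|\le\ell$ so that, for every $z$ with $\Mis(z)\le\varepsilon$, the law $\nu$ of Lemma~\ref{round} satisfies
\[
\EE_\nu\Big[\sum_i\Psi(1,t_i)-\Ent(h\mid s_J)\Big]\le\frac r2+4\beta .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{ann} with $U=H$. Use Markov's inequality conditionally on $S_J$, and sum over $h$ by \eqref{types}. There are polynomially many sets $J$. So w.h.p., for all balanced $h$ and all $J$,
\[
N^{-1}\ln X_J\le\Ent(h\mid s_J)-\Psi(I,T)+3\beta .
\]
Assign to $h$ the set that maximizes $X_J$. By \eqref{spec}, the expression in brackets in the statement is at most $\tr(H^\top QH)/(2N)+3\beta$. Now apply Lemma~\ref{round} with $M=Q$, using $\tr(Q\Sigma)\le N$ and $\|Q\|_\op\le1/\lambda$.
\end{proof}

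We next pass from linear predictability to agreement with a single factor. The second bound is a simplex analogue of the theorem of \citet{fkn}.

\begin{lemma}\label{single}
Let $a^*=\max_{j\in J,\sigma}\PP[h=\sigma(s_j)]$. Then
\[
a^*\ge\frac1V+\frac{\tr T}{V|J|}\qquad\text{and}\qquad a^*\ge1-C\sqrt e,
\]
where $C$ depends only on $V$.
\end{lemma}
\begin{proof}
Put $e_j=\|R_j\|^2$. The matrix $M_{ab}=V\PP[s_j=a,h=b]$ is doubly stochastic, and $\|M\|^2=1+e_j$. By Birkhoff's theorem, $\langle M,M\rangle\le\max_\Pi\langle M,\Pi\rangle$, where $\Pi$ ranges over permutation matrices. Thus $a^*\ge(1+\max_je_j)/V$, which gives the first bound.

Put $Y_j=R_j^\top v_{s_j}$ and $Y=\sum_jY_j$. The $Y_j$ are independent and centered. We have $\EE\|Y-v_h\|^2=e$, and the moments of $Y$ are bounded in terms of $V$. Every function on the vertices of a simplex extends to an affine function. So there is an affine map $\mathcal L$ such that $\Phi(y)=yy^\top-\mathcal L(y)$ vanishes at every $v_a$. Therefore
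\[
\EE\|\Phi(Y)\|^2\le C\,\EE\big[\|Y-v_h\|(1+\|Y\|)^3\big]\le C'\sqrt e .
\]
In $\Phi(Y)$, the terms $Y_iY_j^\top+Y_jY_i^\top$ with $i<j$ are orthogonal in $L^2$ to each other and to all remaining terms. Each has second moment at least $2e_ie_j$. Hence $\sum_{i\ne j}e_ie_j\le C'\sqrt e$. Since $\sum_je_j=r-e$, it follows that $\max_je_j\ge r-C''\sqrt e$.
\end{proof}

The following lemma is where four vertices are needed.

\begin{lemma}\label{entropy}
There is an absolute constant $\mu<1$ such that, for $V\ge4$,
\[
\Ent(h\mid s_J)\le\frac\mu2\sum_i(1-t_i)^{2/3}.
\]
\end{lemma}
\begin{proof}
Let $p$ be the conditional law of $h$ given $s_J$, and put $M=\diag p-pp^\top$. The matrix $\Cov(v_h\mid s_J)$ has the same nonzero eigenvalues as $VM$. Linear prediction is no better than conditional expectation, so $I-T\succeq\EE\Cov(v_h\mid s_J)$. The map $X\mapsto\tr X^{2/3}$ is monotone and concave. Also $M\preceq\diag p$, and $x\mapsto x^{-1/3}$ is operator decreasing. Working on the support of $p$, we obtain
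\[
\sum_i(1-t_i)^{2/3}\ge V^{2/3}\,\EE\tr M^{2/3}\ge V^{2/3}\,\EE\tr\big[M(\diag p)^{-1/3}\big]
=V^{2/3}\,\EE\sum_ap_a^{2/3}(1-p_a).
\]
For $x=e^{-3u}$ with $u>0$,
\[
\frac{x\ln(1/x)}{x^{2/3}(1-x)}=\frac{3u}{e^u-e^{-2u}} .
\]
By the AM--GM inequality, the derivative $e^u+2e^{-2u}$ of the denominator is at least $3\cdot2^{-1/3}$, with equality at only one point. So the ratio is less than $2^{1/3}$. Its limits at $0$ and $\infty$ are $1$ and $0$, so its supremum is $\mu2^{1/3}$ for some $\mu<1$. Finally, $2^{1/3}\le V^{2/3}/2$ for $V\ge4$.
\end{proof}

\subsection{Coherence for large simplices}

We first compare the two divergences when $V$ is large.

\begin{lemma}\label{level}
There are $\eta_V\to0$ such that every distribution $p$ on $[V]$, with $D=\KL(p)/\ln V$, satisfies
\[
\chi^2(p)/r\le D\big(\min\{D,\max_ap_a\}+\eta_V\big).
\]
Moreover, $0<\kappa_V\le\ln V$ and $\kappa_V\sim\ln V$.
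\end{lemma}
\begin{proof}
Write $\KL(p)=V^{-1}\sum_aw(Vp_a)$ with $w(y)=y\ln y-y+1\ge0$. If $p_a\ge(\ln V)^{-2}$, its term is at least $(1-o_V(1))p_a\ln V$. These coordinates therefore have total mass at most $(1+o_V(1))D$. The sum of their squares is at most $(1+o_V(1))D\min\{D,\max_ap_a\}$.

The function $w(y)/(y-1)^2$ is decreasing. So each remaining term is at least $(1-o_V(1))(p_a-1/V)^2\ln^3V$. These coordinates contribute at most $o_V(1)D$ to $\sum_a(p_a-1/V)^2=\chi^2(p)/V$. Since $D\le1$, the first claim follows.

Put $f(x)=2x/(1+x)$, so that $\kappa_V=\inf_p\KL(p)/f(\chi^2(p)/r)$. Pinsker's inequality gives $\kappa_V>0$, and a point mass gives $\kappa_V\le\ln V$. By the first claim, $f(\chi^2(p)/r)\le f(D^2)+2\eta_VD\le(1+2\eta_V)D$. Hence $\kappa_V\sim\ln V$.
\end{proof}

To reach the constant $1/4$, we treat the features of a learned simplex one at a time.

\begin{lemma}\label{large}
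If $\alpha<1/4$ and $\gamma=\alpha r/\ln V$, then $\Ccal_V(\gamma)\to1$ as $V\to\infty$.
\end{lemma}
\begin{proof}
For a balanced $h$ and $a\in[V]$, put $u=Hv_a/\sqrt{rN}$. This vector depends only on the set $h^{-1}(a)$, and $\|u\|=1+o(1)$. Take $\varepsilon$ small in terms of $V$. Lemma~\ref{round} with $M=\Sigma$, together with $\tr\Sigma^2/N\to1+1/\gamma$, gives
\begin{equation}\label{hebb}
\EE_{\nu,a}\big[\gamma(u^\top\Sigma u-1)\big]\ge1-o_V(1),
\end{equation}
where $a$ is uniform.

\emph{A uniform upper bound.} For fixed $u$, Bernstein's inequality and a net give a constant $\delta=\delta(V)>0$ such that
\[
\PP[\|S_j^\top u\|\ge y]\le C_Ve^{-y^2/4}\qquad\text{for }y^2\le\delta N .
\]
Fix also a regular $J$ of bounded size, and condition on $S_J$. Put $t=\|S_J^\top u\|^2/N$, $w=S_JS_J^\top u/N$ and $M=uu^\top-ww^\top$. Up to $o(1)$, we have $\|w\|^2=t$, $\tr M=1-t$, $\|M\|^2=1-t^2$ and $\|M\|_\op\le1$. The entries of $u$ and $w$ are $O(N^{-1/2})$.

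Let $j\notin J$ and $0<\theta\le1/4$. The central limit theorem, with uniform integrability supplied by the tail bound, gives
\begin{align*}
\ln\EE\Big[e^{\frac\theta2\tr(S_j^\top MS_j)};\ \|S_j^\top u\|^2\le\delta N\Big]
&\le-\frac r2\ln\det(I-\theta M)+o(1)\\
&\le\frac r2\Big[\theta(1-t)+\frac{\theta^2(1-t^2)}{2(1-\theta)}\Big]+o(1).
\end{align*}
Take $\theta=2\sqrt\alpha/(\gamma(1+t))$ and multiply over $j\notin J$. Apply Markov's inequality, and sum over the sets $h^{-1}(a)$ and $J$ as in \eqref{types}. By Bernstein's inequality, we also have $m^{-1}\sum_{j\notin J}\|S_j^\top w\|^2=\|w\|^2+o(1)$ w.h.p., uniformly over $J$ of bounded size and bounded $w$ in the span of $S_J$.

Now use the set $J=\{j:\|S_j^\top u\|^2>\delta N\}$. Its size is bounded because $\|\Sigma\|_\op$ is bounded. The factors in $J$ contribute $t/\gamma+o(1)$ to $u^\top\Sigma u$. We conclude that w.h.p., for all balanced $h$ and all $a$,
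\begin{equation}\label{hebb2}
\gamma(u^\top\Sigma u-1)\le t+\frac{\gamma\theta(1-t^2)}{2(1-\theta)}+\frac2\theta\Ent(\one[h=a]\mid s_J)+o(1).
\end{equation}

\emph{Recovering features.} Let $p_j$ be the law of $s_j$ given $h=a$. Put $\rho=\sum_{j\in J}\KL(p_j)/\ln V$ and $p^*_a=\max_{j,b}p_j(b)$. The law of $s_J$ given $h=a$ has divergence from uniform between $\rho\ln V$ and $\ln V$. Hence $\rho\le1$ and
\[
\Ent(\one[h=a]\mid s_J)\le\frac{(1-\rho)\ln V+1}V\le\frac\alpha\gamma\big(1-\rho+o_V(1)\big).
\]
Also $t=\sum_{j\in J}\chi^2(p_j)/r+o(1)$. Lemma~\ref{level} thus gives $t\le\rho^2+o_V(1)$ and $t\le p_a^*+o_V(1)$. The right side of \eqref{hebb2} is therefore at most
\[
t+\sqrt\alpha(1-t)+\sqrt\alpha(1+t)(1-\sqrt t)+o_V(1)\le1-(1-2\sqrt\alpha)(1-t)+o_V(1).
\]
Comparison with \eqref{hebb} yields $\EE_{\nu,a}(1-t)=o_V(1)$. So $\xi(h):=V^{-1}\sum_a(1-p_a^*)$ has mean $o_V(1)$.

\emph{Assembling a simplex.} Assign to each $a$ with $p^*_a>2/3$ a feature $(j,b)$ attaining $p_a^*$. The assigned features are distinct. They cover a fraction at least $1-4\xi-o(1)$ of the objects.

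Let $\omega_jV$ be the number of assigned features from factor $j$, and put $\omega=\max_j\omega_j$. Then $\sum_j\omega_j\le1$, and at most $V$ factors occur. Regularity and the concavity of $\ln(1-x)$ give
\[
4\xi+o(1)\ge\prod_j(1-\omega_j)\ge(1-\omega)^{1/\omega}.
\]
If $\xi\le1/20$, this forces $\omega>1/2$, and then $1-\omega\le2\sqrt\xi+o(1)$. Consequently $\Coh(h)\ge1-2\sqrt\xi-\xi-o(1)$. Averaging over $\nu$ completes the proof.
\end{proof}

\subsection{Reproducing the similarities with unrelated simplices}

In this subsection $\gamma>1$ and $d=d(\gamma)$. Define
\begin{align*}
\Lambda(x)&=\frac12\sup_{b>0}\big[x(1-1/b)-\gamma(b-1)+(\gamma-1)\ln b\big],\\
g(\rho)&=\min_{0\le\theta\le1}\big[\Lambda(\theta(1+\rho))+\Lambda(\theta(1-\rho))\big].
\end{align*}
For $x\ge0$ we have
\begin{equation}\label{Lam}
\Lambda(x)\le\tfrac12(\sqrt x-1)^2,\qquad \Lambda(x)\le d\,(x-1)^2 .
\end{equation}
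The first bound follows by dropping the term $(\gamma-1)(\ln b-b+1)\le0$. For the second, the maximizer solves $\gamma b^2-(\gamma-1)b=x$, so it is increasing and concave in $x$. Hence $\Lambda'=(1-1/b)/2$ is concave. Since $\Lambda(1)=\Lambda'(1)=0$, the ratio $\Lambda(x)/(x-1)^2$ is decreasing. Its value at zero is $d$.

A \emph{coupling} is a law $\pi$ on $[V]^2$ with uniform marginals. Let $\MI(\pi)$ be its mutual information, and let $\rho_1,\dots,\rho_r$ be the singular values of $P=\EE_\pi[v_av_b^\top]$. The chi-square divergence of $\pi$ from the product law is $\|P\|^2$. We will use the condition
\begin{equation}\label{cond}
\sum_ig(\rho_i)<\MI(\pi)\qquad\text{for every coupling with }P\ne0 .
\end{equation}

\begin{lemma}\label{hide}
Assume \eqref{cond}, and let $\varepsilon>0$. W.h.p., there is a one-hot SEM of width $\lceil N/\varepsilon\rceil$ with mismatch at most $\varepsilon$, each of whose simplices has coherence $1/V+o(1)$.
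\end{lemma}
\begin{proof}
By Taylor expansion, we can choose $\delta_0\le1/4$ so that $\MI(\pi)\ge\|P\|^2/3$ whenever $\|P\|^2\le\delta_0$. By compactness, we can choose $\zeta\in(0,1)$ so that the gap in \eqref{cond} is at least $2r\zeta$ whenever $\|P\|^2\ge\delta_0$. We then take $\lambda$ sufficiently small, put $c=1/(1+\lambda)$, and use Lemma~\ref{ann} with $\beta=\lambda$.

\emph{Step 1: weights on labelings.} Define Schwartz functions on $\RR^r$ by
\[
\phi_a(y)=\frac{\varphi_{1-c}(y-\sqrt c\,v_a)}{V\varphi_1(y)}=\frac{\varphi_{1-c}(v_a-\sqrt c\,y)}{V\varphi_1(v_a)},\qquad
\phi=\sum_a\phi_a,\qquad F=\sum_av_a\phi_a .
\]
The density $\phi\varphi_1$ has mean zero and covariance $I$. For a standard Gaussian $Y$, integration by parts therefore gives
\begin{equation}\label{moments}
\EE\phi_a(Y)=1/V,\quad \EE\nabla\phi(Y)=0,\quad \EE\nabla^2\phi(Y)=0,\quad \EE F(Y)=0,\quad \EE\nabla F(Y)=\sqrt c\,I .
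\end{equation}
Let $A$ be uniform among the $m\times r$ matrices with $A^\top A=I$. Call it \emph{flat} if $\max_j\|A_j\|\le\Delta:=N^{-0.49}$, which holds w.h.p. For flat $A$, \eqref{lind} gives $n(A):=\EE\phi(A^\top\bs_1)=1+O(\Delta)$. Set
\[
W(h)=\EE_A\Big[\one[A\text{ flat}]\prod_x\frac{\phi_{h_x}(A^\top\bs_x)}{n(A)}\Big].
\]
Put $E=H^\top QH/N$. Call $h$ \emph{unrelated} if $\max_j\|S_j^\top H\|\le N^{0.9}$. Call it \emph{good} if it is balanced and unrelated and $E\succeq(1-\zeta)I$. Define
\[
\Gamma=\one_\Rcal\sum_{h\text{ good}}W(h)\,HH^\top/r .
\]
We will show that $\Gamma$ approximates $\Sigma_c=c\Sigma+(1-c)I$.

\emph{Step 2: two exponential estimates.} A Gaussian matrix as in \eqref{gauss} has the form $AB^{1/2}$, where $B$ is independent of $A$ and $\|B-I\|\le N^{-0.4}$ w.h.p. On $\Rcal$, this replacement changes $\|H-\sqrt cSA\|^2$ by $o(N)$. Also $n(A)^N=e^{o(N)}$. Gaussian integration, using $c\Sigma+(1-c)I=c(\Sigma+\lambda)$, now shows that on $\Rcal$
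\begin{equation}\label{Wbound}
W(h)\le V^{-N}\exp\Big(N\big[rd-\tfrac12\tr(E-I)+o_\lambda(1)\big]\Big).
\end{equation}
Substituting $b=B+\lambda$ in the scalar definition of $\Psi$ gives $\Psi(x,0)\ge x/2+d-\Lambda(x)-o_\lambda(1)$. Let $U$ be as in Lemma~\ref{ann}, and let $g_i$ be the eigenvalues of $U^\top U/N$. If $\max_j\|S_j^\top U\|\le2N^{0.9}$, then every $T_J$ is $o(1)$. Summing that lemma over $J$ and using \eqref{spec}, we get
\begin{equation}\label{Ubound}
\EE\Big[e^{-\frac12\tr(U^\top QU)};\ \Rcal,\ \max_j\|S_j^\top U\|\le2N^{0.9}\Big]
\le\exp\Big(-N\sum_i\big[\tfrac{g_i}2+d-\Lambda(g_i)\big]+o_\lambda(1)N\Big).
\end{equation}

\emph{Step 3: first moments.} Define a law $\PP_*$ as follows. Draw $A$ conditioned to be flat. Then draw the pairs $(h_x,\bs_x)$ independently, with probabilities $V^{-L}\phi_{h_x}(A^\top\bs_x)/n(A)$. For every function $f$,
\[
\EE\sum_hW(h)f(h,S)=\PP[A\text{ flat}]\;\EE_*f(h,S).
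\]
Each $\phi_a$ is Lipschitz. Together with \eqref{lind}, this shows that, given $A$, the law of $(h_x,s_{xJ})$ is within $O(\Delta)$ of uniform for $J$ of bounded size. By Lemma~\ref{reg} and Hoeffding's inequality, w.h.p.\ under $\PP_*$ the event $\Rcal$ holds and $h$ is balanced and unrelated.

If such an $h$ is not good, then $w^\top Ew<1-\zeta/2$ for some $w$ in a fixed finite net of unit vectors. Bound the indicator of this event by $\exp(N\frac\zeta8(1-\frac\zeta2-w^\top Ew))$. Apply \eqref{Wbound} and \eqref{Ubound} with $U=H(I+\frac\zeta4ww^\top)^{1/2}$, and sum over $h$. By \eqref{Lam}, the probability is at most
\[
\exp\big(N[-\zeta^2/16+\Lambda(1+\zeta/4)+o_\lambda(1)]\big)\le\exp\big(N[-\zeta^2/32+o_\lambda(1)]\big).
\]
Thus $h$ is good w.h.p.\ under $\PP_*$.

Independence of the rows gives
\[
\EE_*\big[\|S^\top H\|^2\mid A\big]=Nmr+N(N-1)\,\big\|\EE[\bs_1F(A^\top\bs_1)^\top]\big\|^2/n(A)^2 .
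\]
Multiplying the last matrix by $A^\top$ cannot increase its norm. By \eqref{lind} and \eqref{moments}, the product is $\sqrt c\,I+o(1)$. Furthermore, $\|S^\top H\|^2/(rm)\le N\|\Sigma\|_\op$ and $\EE_*\|\Sigma\|_\op^2=O(1)$. So restricting to $\Rcal$ and to good labelings loses only $o(N)$. We have proved
\begin{equation}\label{first}
\EE\tr\Gamma=N(1-o(1)),\qquad \EE\langle\Gamma,\Sigma\rangle\ge N(1+c/\gamma-o(1)).
\end{equation}

\emph{Step 4: pairs with large overlap.} We have
\[
\|\Gamma\|^2=\one_\Rcal\sum_{h,h'\text{ good}}W(h)W(h')\,\|H^\top H'\|^2/r^2 .
\]
All terms are nonnegative, and the last factor is at most $N^2$. Let $\pi$ be the empirical coupling of $(h,h')$. There are polynomially many types, and each contains at most $V^{2N}e^{-N\MI(\pi)+o(N)}$ pairs.

Suppose $\|P\|^2\ge\delta_0$. Write $P=O\diag(\rho_i)O'^\top$, and let $\theta_i$ attain the minimum defining $g(\rho_i)$. Put
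\[
U=\big(HO\diag(\sqrt{\theta_i}),\ H'O'\diag(\sqrt{\theta_i})\big).
\]
The eigenvalues of $U^\top U/N$ are $\theta_i(1\pm\rho_i)+o(1)$. For good $h$ and $0\preceq\Theta\preceq I$, we have $\tr(E-I)\ge\tr[\Theta(E-I)]-r\zeta$. So \eqref{Wbound} gives, on $\Rcal$,
\[
W(h)W(h')\le V^{-2N}\exp\Big(N\big[2rd+\textstyle\sum_i\theta_i+r\zeta+o_\lambda(1)\big]\Big)\,e^{-\frac12\tr(U^\top QU)} .
\]
By \eqref{Ubound}, this type contributes at most $\exp(N[\sum_ig(\rho_i)-\MI(\pi)+r\zeta+o_\lambda(1)])$ to $\EE\|\Gamma\|^2$. This is exponentially small.

For the remaining pairs, write $W(h)W(h')$ as an integral over two independent matrices $A,A'$, restricted to flat ones. Put $\Omega=A^\top A'$. It is distributed as an $r\times r$ block of a Haar orthogonal matrix, whose density is
\begin{equation}\label{haar}
N^{O(1)}\det(I-\Omega^\top\Omega)^{(m-2r-1)/2}
\end{equation}
on the set $\|\Omega\|_\op<1$ \citep{eaton}. Fix any $q_0>0$, and consider $\|\Omega\|>q_0$ with $\|P\|^2\le\delta_0$.

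By \eqref{lind}, the quantity $V^2\EE[\phi_a(A^\top\bs_1)\phi_b(A'^\top\bs_1)]$ equals, up to a factor $1+o(1)$, a Gaussian density ratio at $(v_a,v_b)$. This is the ratio of the law of two standard Gaussian vectors with cross-covariance $c\Omega$ to the law of two independent ones. Let $q_i$ be the singular values of $c\Omega$. Let $\varrho_i$ be the diagonal entries of $P$ in the corresponding singular bases. The $\pi$-average of the logarithm of the ratio is
\[
\sum_i\Big[-\frac12\ln(1-q_i^2)+\frac{q_i\varrho_i-q_i^2}{1-q_i^2}\Big].
\]
The fraction is positive only if $q_i<\varrho_i\le1/2$, and then it is at most $\varrho_i^2/3$. The fractions therefore sum to at most $\|P\|^2/3\le\MI(\pi)$. Taking into account the number of pairs and \eqref{haar}, the total exponent is at most $N[\frac{\gamma-1}2\sum_i\ln(1-q_i^2)+o(1)]$. Since $\gamma>1$, this contribution is also exponentially small.

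\emph{Step 5: pairs with small overlap.} For $\|\Omega\|\le q_0$, we drop $\Rcal$ and all restrictions on $h,h'$. Let $\phi,F$ be evaluated at $A^\top\bs_1$, and let $\phi',F'$ denote their values at $A'^\top\bs_1$. By independence of the rows, the integrand becomes
\begin{equation}\label{central}
\Big(\frac{\EE\phi\phi'}{n(A)n(A')}\Big)^N\Big[N+N(N-1)\frac{\|\EE FF'^\top\|^2}{r^2(\EE\phi\phi')^2}\Big].
\end{equation}
Let $\chi(\omega,\omega')$ be the joint characteristic function of $A^\top\bs_1$ and $A'^\top\bs_1$. For $\|\omega\|+\|\omega'\|\le N^{0.01}$, expanding block by block gives $\chi(\omega,\omega')=\chi(\omega,0)\chi(0,\omega')e^{M}$, where
\[
M=-\omega^\top\Omega\omega'+M_3+M_4+O\big(\Delta^3(\|\omega\|+\|\omega'\|)^5\big).
\]
Here $M_k$ is a homogeneous polynomial of degree $k$ with coefficients $O(\Delta^{k-2})$. Each of its monomials involves both $\omega$ and $\omega'$. Let $\mathfrak m=O(\Delta)$ be the largest modulus of a coefficient of $M_3$.

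Now use Fourier inversion. Higher frequencies are negligible because $\phi$ and $F$ are Schwartz functions. Expand $e^M$ to second order. Since $|\chi(\omega,0)\chi(0,\omega')e^{tM}|\le1$ for $t\in[0,1]$, the remainder contributes $O(\|\Omega\|^3+\Delta^3)$.

A monomial of bidegree $(k,k')$ integrates to a product of expected derivatives of orders $k$ and $k'$. By \eqref{lind} and \eqref{moments}, the expected first and second derivatives of $\phi$ are $O(\Delta)$. This gains a factor $\Delta$ on the terms $\omega^\top\Omega\omega'$, $M_3$, $M_4$, $(\omega^\top\Omega\omega')^2$ and $(\omega^\top\Omega\omega')M_3$. The term $M_3^2$ contributes $O(\mathfrak m^2)$. For $F$, a first-order expansion suffices. We obtain
\[
\frac{\EE\phi\phi'}{n(A)n(A')}=1+O(\|\Omega\|^3+\Delta^3+\mathfrak m^2),\qquad
\EE FF'^\top=c\Omega+O(\|\Omega\|^2+\Delta^2+\mathfrak m).
\]

Choose $q_0$ small enough that the $N$-th power in \eqref{central} is at most $\exp(m\|\Omega\|^2/4+O(N^{0.02}))$. By \eqref{haar}, the region $\|\Omega\|>N^{-0.4}$ then contributes at most $\exp(-c'N^{0.2})$ for some $c'>0$.

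Changing the signs of $A_j$ and $A'_j$ together preserves their law, their flatness and $\Omega$. It reverses the sign of the $j$-th summand of $M_3$. These summands have coefficients whose squares sum to $O(\Delta^4)$. By Hoeffding's inequality, given $\Omega$ and flatness, $\PP[\mathfrak m>N^{-0.6}]\le\exp(-c'N^{0.7})$. That region is negligible too.

In the remaining region, the $N$-th power is $1+o(1)$ and $\EE FF'^\top=c\Omega+O(N^{-0.6})$. Since $\EE\|\Omega\|^2=r^2/m$, we conclude that
\begin{equation}\label{second}
\EE\|\Gamma\|^2\le N(1+c^2/\gamma+o(1)).
\end{equation}

\emph{Step 6: the embedding.} A direct calculation gives $\EE\|\Sigma_c\|^2=N+c^2N(N-1)/m$. Combining this with \eqref{first} and \eqref{second} yields $\EE\|\Gamma-\Sigma_c\|^2=o(N)$.

Every diagonal entry of $\Gamma$ equals $Z=\one_\Rcal\sum_{h\text{ good}}W(h)$, so $Z\to1$ in probability. The weights $W(h)/Z$ thus define a mixture of good labelings whose similarity matrix has mismatch at most $(1-c)^2/\gamma+o(1)$ w.h.p. This is at most $\varepsilon/2$ when $\lambda$ is small. Sampling $\lceil N/\varepsilon\rceil$ labelings from the mixture adds at most $\varepsilon/4$ to the expected mismatch. Some sample therefore has mismatch at most $\varepsilon$. Its labelings are balanced and unrelated, so each has coherence $1/V+o(1)$.
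\end{proof}

It remains to verify the condition used in this construction.

\begin{lemma}\label{verify}
Let $\gamma>1$. Condition \eqref{cond} holds if $V\in\{2,3\}$, and it holds for any $V$ if $r\,d(\gamma)<\kappa_V$.
\end{lemma}
\begin{proof}
Minimizing the two bounds in \eqref{Lam} over $\theta$ gives
\[
g(\rho)\le\tfrac12\big(1-\sqrt{1-\rho^2}\big),\qquad g(\rho)\le d\,f(\rho^2),\quad\text{where } f(x)=\frac{2x}{1+x}.
\]
Let $p^a$ be the law of $b$ given $a$ under $\pi$. Then $\MI(\pi)=\EE_a\KL(p^a)$ and $\EE[v_b\mid a]=P^\top v_a$. In particular, $\chi^2(p^a)=\|P^\top v_a\|^2$. The concavity of $f$ gives
\[
\sum_if(\rho_i^2)=\EE_a\big[v_a^\top f(PP^\top)v_a\big]\le r\,\EE_af\big(\chi^2(p^a)/r\big)\le\frac r{\kappa_V}\MI(\pi).
\]
This proves the claim when $rd<\kappa_V$.

For $V=2$ and $\rho>0$, we have $\MI(\pi)>\rho^2/2\ge g(\rho)$.

Let $V=3$, and order the numbers $y_i=1-\rho_i^2$ so that $y_1\le y_2$. We use the inequality $\KL(p)\ge\frac23(\ln2)\chi^2(p)$ for distributions on three points. It states that the uniform distribution minimizes the free energy of the three-state Curie--Weiss--Potts model at its critical inverse temperature $4\ln2$ \citep{ellis}. If $y_1\ge0.01$, then $g(\rho_i)\le\rho_i^2/2.2$. This suffices because $1/2.2<\frac23\ln2$.

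Suppose now that $y_1<0.01$. We have $I-P^\top P=\EE_a\Cov(v_b\mid a)$. So $0,y_1,y_2$ are the Laplacian eigenvalues of a triangle with edge weights $w_{bb'}=3\EE_a[p^a_bp^a_{b'}]$. Relabel so that $w_{12}$ is the largest weight. Then $2w_{12}\le y_2\le3w_{12}$. The matrix-tree theorem gives $y_1y_2\ge3w_{12}(w_{13}+w_{23})$, and hence $w_{13}+w_{23}\le y_1$.

The binary entropy of $x$ is at most $2(\ln2)\sqrt{x(1-x)}$. By the chain rule and Jensen's inequality,
\[
\Ent(b\mid a)\le\frac{2\ln2}{\sqrt3}\big(\sqrt{w_{13}+w_{23}}+\sqrt{w_{12}}\big)\le0.801\sqrt{y_1}+0.567\sqrt{y_2}.
\]
It follows that
\begin{align*}
\MI(\pi)-\sum_ig(\rho_i)&\ge\ln3-1-0.301\sqrt{y_1}-0.067\sqrt{y_2}\\
&\ge0.0986-0.0301-0.067>0 .\qedhere
\end{align*}
\end{proof}

\subsection{Combining the lemmas}

\begin{proof}[Proof of Theorem \ref{thm}]
In the scalar definition of $\Psi$, write $b=B+\lambda$.

For (a), we have $D_\lambda\le(1-\gamma)\ln\lambda+C$, with $C$ independent of $\lambda$. Hence, for $t\in[0,1]$,
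\[
2\Psi(1,t)\ge\inf_{b\ge\lambda}\Big[(1-\gamma)\ln\frac b\lambda+\frac{1-t}b\Big]-C'
\ge\frac{(1-\gamma)(1-t)}2\ln\frac1\lambda-C' .
\]
The last step follows by separating the cases $b\ge\sqrt\lambda$ and $b<\sqrt\lambda$. Lemma~\ref{master} with $\beta=1$ now gives $\EE_\nu e=O(1/\ln(1/\lambda))$. Since $\lambda$ can be arbitrarily small, Lemmas~\ref{round} and~\ref{single} give $\Ccal_V(\gamma)=1$.

For (c), the assumption $\gamma\ge1$ implies $\gamma(B-1-\ln B)+\ln b\ge b-1-\lambda$. Therefore
\[
2\Psi(1,t)\ge\inf_{b>0}\frac{b^3+(1-t)}{b+b^2}-\lambda-D_\lambda\ge(1-t)^{2/3}+2d(\gamma)-o_\lambda(1).
\]
Here we used $b^3+y^3\ge b^2y+by^2\ge y^2(b^2+b)$ for $y=(1-t)^{1/3}$. Lemma~\ref{master} with $\beta=\lambda$ gives
\begin{equation}\label{final}
\EE_\nu\Big[\frac12\sum_i(1-t_i)^{2/3}-\Ent(h\mid s_J)\Big]\le\frac r2\big(1-2d(\gamma)\big)+o_\lambda(1).
\end{equation}
Note that $e\le\sum_i(1-t_i)^{2/3}$. By Lemma~\ref{entropy}, the left side of \eqref{final} is at least $(1-\mu)\EE_\nu e/2$. Applying the second bound of Lemma~\ref{single} and letting $\lambda\to0$ proves the first assertion of (c).

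If we use $\Ent(h\mid s_J)\le\ln V$ instead, \eqref{final} gives $\EE_\nu\tr T\ge2(r\,d(\gamma)-\ln V)-o_\lambda(1)$. When $r\,d(\gamma)>\ln V$, fix $\lambda$ so that this bound is positive. Since $|J|\le\ell$, the first bound of Lemma~\ref{single} gives $\Ccal_V(\gamma)>1/V$.

Lemmas~\ref{hide} and~\ref{verify} prove (b) and the last assertion of (c), together with the stated bound on the width. In (c), the hypothesis $r\,d(\gamma)<\kappa_V$ implies $\gamma>1$, because $\kappa_V\le\ln V<r/2$.

For (d), the case $\alpha<1/4$ is Lemma~\ref{large}. If $\alpha>1/4$, then $r\,d(\gamma)\sim(\ln V)/(4\alpha)$. By Lemma~\ref{level}, this is less than $\kappa_V$ for all large $V$, so Lemmas~\ref{hide} and~\ref{verify} apply again.
\end{proof}

\end{document}
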